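# A Short Convergence Proof for Gradient Descent on Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Das and Gollapudi showed that randomly initialized gradient descent learns a one-round graph neural network (GNN) with ReLU activations and Gaussian inputs. Their bound is $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, for $n$-node graphs of maximum degree $o(\sqrt n)$. We give a short proof of this theorem. The loss is a quadratic minus a convex function, so each step makes progress without any smoothness estimate. Completing a square then gives a Polyak-Łojasiewicz inequality on a fixed cone that the iterates never leave. The same proof works for every graph and improves the rate to $O(\log(1/\epsilon))$.

## 1 Introduction

A GNN applies one set of weights to the aggregated features of many overlapping neighborhoods. The overlaps create correlations, and the squared loss is non-convex even for one round of message passing. The main theorem of Awasthi et al. [2021, Theorem 1] says that gradient descent nevertheless learns a one-round ReLU network when the inputs are Gaussian and the labels come from a network of the same shape.

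Their proof, the only one we know of, has four stages. It bounds the norms of the iterates from above and below, estimates the Hessian between consecutive iterates, follows the early trajectory into a good region, and proves a Polyak-Łojasiewicz (PL) inequality there by case analysis. The PL constant depends on the target accuracy, and the degree assumption is used throughout to control error terms.

We keep their formula for the loss and their plan of proving a PL inequality. We replace the four stages by three observations, each proved in a few lines.

1. A gradient step rescales the iterate and adds a positive multiple of the target. So an iterate within angle $2\pi/3$ of the target stays within that angle.
2. The loss is a quadratic minus a convex function. This gives the usual descent inequality with no second derivatives.
3. The loss and the squared gradient norm each split into a radial and an angular term. The radial terms are equal, and the angular terms are comparable at angles up to $2\pi/3$. This gives the PL inequality at every norm and from the first step.

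The only outside result we use is the classical formula for the correlation of two rectified Gaussians. Irregular graphs need no separate treatment. The degree assumption is never used, which answers a question in Section 5 of Awasthi et al. [2021]. Their separate result on deep linear GNNs is not considered here.

Section 2 fixes notation. Section 3 states the theorem, compares it with the original, and derives it from four lemmas. Section 4 concludes. Appendix A covers further related work, and Appendix B proves the lemmas.

## 2 Preliminaries

Let $G$ be an undirected graph on $[n]$ with maximum degree $d$. As in Awasthi et al. [2021, Section 3.1], the neighborhood $N(i)$ includes $i$ itself. Write
$$D_i=|N(i)|,\qquad d_{ij}=|N(i)\cap N(j)|,\qquad \delta=\frac1{n^2}\sum_{i}D_i\in\Big[\frac1n,1\Big].$$
We call $\delta$ the density of $G$. The node features $x_1,\dots,x_n\sim N(0,I_{r\times r})$ are independent, and $\bar x_i=\sum_{j\in N(i)}x_j$. The activation is $\sigma(t)=\sqrt2\max(t,0)$. Logarithms are natural.

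**Definition 1** ([Daniely et al., 2016]). *For $s\in[-1,1]$, let $X,Y$ be jointly Gaussian standard variables with correlation $s$. The dual activation is $\hat\sigma(s)=\mathbb E[\sigma(X)\sigma(Y)]$.*

For our activation it has the closed form [Cho and Saul, 2009, Daniely et al., 2016]
$$\hat\sigma(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)\,s}{\pi},\qquad \hat\sigma'(s)=1-\frac{\arccos s}{\pi}.$$
Thus $\hat\sigma$ is nondecreasing and continuously differentiable on the closed interval $[-1,1]$, with values in $[0,1]$. Moreover,
$$\hat\sigma(s)\ge s\,\hat\sigma'(s)\ \text{ on }[-1,1],\qquad \tfrac13\le\hat\sigma'(s)\le1\ \text{ on }[-\tfrac12,1].\tag{1}$$

## 3 One round ReLU GNNs on arbitrary graphs

For $w\in\mathbb R^r$ let $F(w)=\sum_{i=1}^n\sigma(w^\top\bar x_i)$. A network whose weight matrix $W$ has rows $w_1,\dots,w_h$ outputs $(F(w_1),\dots,F(w_h))$. The labels come from an unknown matrix $W^*$, and we run gradient descent on the population loss:
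$$L(W)=\frac12\sum_{p=1}^h\mathbb E\big[(F(w_p)-F(w_p^*))^2\big],\qquad W_{t+1}=W_t-\eta\nabla L(W_t).$$
We measure the step size against $A=\mathbb E[F(u)^2]$, where $u$ is any unit vector. This number depends only on $G$.

**Theorem 1.** *Let $G$ be any graph, let $W^*$ have unit rows, and let $W_0$ have independent $N(0,1)$ entries. Let $\eta=\lambda/A$ with $0<\lambda\le1$. Put $t_0=0$ if $\lambda=1$, and $t_0=\lfloor\lambda^{-1}\log(32r)\rfloor$ otherwise. With probability at least $1-he^{-r/10}$, for every $\epsilon\in(0,1)$ we have $L(W_T)\le\epsilon^2$ whenever*
$$T\ \ge\ t_0+\frac{108}{\lambda\delta}\log\frac{nh}{\epsilon}.$$

We first compare this with the original statement. For $d=o(\sqrt n)$, Awasthi et al. [2021, Theorem 1] assert that $L(W_T)\le\epsilon^2$ with probability at least $1-he^{-c'r}$ once
$$T\ \ge\ c\,\frac{n^4h^2(d+1)}{\epsilon^2}\log\frac{nh}{\epsilon}.$$
Their statement leaves the step size unspecified. With $\eta=1/A$, Theorem 1 needs only $T\ge108\,n\log(nh/\epsilon)$. It therefore gives their statement in full, with $c=108$ and $c'=1/10$.

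Theorem 1 also covers the step sizes used in their proof, which are $\lambda\in[\frac1{16\pi},\frac1{6\pi}]$. (Our $A$ is their $(d+1)A$ for regular graphs and their $A'$ in general.) For these steps it gives $O(\log r+n\log(nh/\epsilon))$ iterations. Their bound omits the term $\log r$, but this term is necessary for every fixed $\lambda<1$: the initial rows have norm about $\sqrt r$, and a step shrinks them by at most a constant factor. We verify this at the end of Appendix B.

Several ingredients come from earlier work. The loss formula, the splitting of the squared gradient norm, and the PL strategy are in Awasthi et al. [2021]. They bound the loss by discarding its cross term (their Eq. (26)), and the resulting bound does not vanish at the optimum. We complete the square instead, which removes both the case analysis and the factor $\epsilon^{-2}$. Monotonicity of the angle to the target was used by Brutzkus and Globerson [2017], whose model is the edgeless case of ours up to scaling, and later by Du et al. [2018b] and Yehudai and Shamir [2020]. Bounding a concave term by its tangent is the idea behind the concave-convex procedure [Yuille and Rangarajan, 2003]. The passage from descent and PL inequalities to a linear rate is due to Polyak [1963].

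### 3.1 The loss and its gradient

The rows of $W$ evolve separately, so we fix one row and call its target $w^*$. Its normalized loss and its update are
$$f(w)=\frac1{2A}\mathbb E\big[(F(w)-F(w^*))^2\big],\qquad w^+=w-\lambda\nabla f(w).$$

For unit vectors $u,v$, the Gaussians $u^\top\bar x_i$ and $v^\top\bar x_j$ have variances $D_i,D_j$ and covariance $d_{ij}u^\top v$. Put $c_{ij}=d_{ij}/\sqrt{D_iD_j}\in[0,1]$. Since $\sigma$ is positively homogeneous, $\mathbb E[F(u)F(v)]=A\,k(u^\top v)$, where
$$k(\rho)=\frac1A\sum_{i,j}\sqrt{D_iD_j}\;\hat\sigma(c_{ij}\rho),\qquad k'(\rho)=\frac1A\sum_{i,j}d_{ij}\,\hat\sigma'(c_{ij}\rho).$$
Taking $u=v$ gives $k(1)=1$, so $0\le k\le1$. Let $\kappa=\frac1A\sum_{i,j}d_{ij}$. Applying (1) to each term gives
$$k(\rho)\ge\rho\,k'(\rho)\quad\text{and}\quad \frac\kappa3\le k'(\rho)\le\kappa\qquad\text{for }\rho\in[-\tfrac12,1].\tag{2}$$

A node $m$ lies in exactly $D_m$ neighborhoods, so Cauchy-Schwarz gives $\sum_{i,j}d_{ij}=\sum_mD_m^2\ge n^3\delta$. From $k(1)=1$, $\hat\sigma\le1$ and Cauchy-Schwarz we also get $A\le(\sum_i\sqrt{D_i})^2\le n^3\delta$. Hence
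$$\kappa\ge\delta,\qquad A\le n^3.\tag{3}$$
The graph plays no further role.

For $w\ne0$ write $\ell=\|w\|$, $u=w/\ell$ and $\rho=u^\top w^*$, and abbreviate $k=k(\rho)$ and $k'=k'(\rho)$. Expanding the loss gives
$$f(w)=\frac{\|w\|^2+1}{2}-H(w),\qquad H(w)=\frac1A\mathbb E[F(w)F(w^*)]=\ell k.\tag{4}$$
So $f$ is differentiable away from the origin. Using $\nabla\ell=u$ and $\nabla\rho=(w^*-\rho u)/\ell$,
$$\nabla f(w)=(\ell-k)\,u-k'\,(w^*-\rho u).\tag{5}$$
The vector $w^*-\rho u$ is orthogonal to $u$ and has squared norm $1-\rho^2$. Completing the square in (4) and taking norms in (5), we obtain the two identities on which the proof rests:
$$\begin{aligned}2f(w)&=(\ell-k)^2+(1-k^2),\\ \|\nabla f(w)\|^2&=(\ell-k)^2+(k')^2(1-\rho^2).\end{aligned}\tag{6}$$

### 3.2 Confining the iterates to a cone

Let $\mathcal C=\{w\ne0:\rho\ge-\frac12\}$. A Gaussian vector is very likely to lie in this cone.

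**Lemma 1.** *If $w\sim N(0,I_{r\times r})$, then with probability at least $1-e^{-r/10}$ we have $w\in\mathcal C$ and $\|w\|^2\le16r$.*

By (2) and (5), a step from $w\in\mathcal C$ lands on a nonnegative combination of $w$ and $w^*$. This makes the cone invariant.

**Lemma 2.** *If $w\in\mathcal C$, then $w^+\in\mathcal C$.*

### 3.3 Establishing descent

The function $H$ in (4) is convex, because $F$ is convex and $F(w^*)\ge0$. This takes the place of a Hessian bound.

**Lemma 3.** *If $w\neq0$, then $f(w^+)\le f(w)-\frac\lambda2\|\nabla f(w)\|^2$.*

### 3.4 The PL inequality on the cone

Comparing the two lines of (6) gives two lower bounds on the gradient. The first is the PL inequality. The second serves only to sharpen the dependence on $r$.

**Lemma 4.** *If $w\in\mathcal C$, then $\|\nabla f(w)\|^2\ge\frac{\delta}{18}f(w)$ and $\|\nabla f(w)\|^2\ge2f(w)-1$.*

### 3.5 Combining the lemmas

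*Proof of Theorem 1.* By a union bound, all rows of $W_0$ satisfy the conclusion of Lemma 1 with probability at least $1-he^{-r/10}$. Assume this, fix a row, and let $f_t$ be its normalized loss at time $t$. Its iterates stay in $\mathcal C$ by Lemma 2. Lemmas 3 and 4 therefore give, for all $t\ge0$,
$$f_{t+1}\le\Big(1-\frac{\lambda\delta}{36}\Big)f_t,\qquad f_{t+1}-\frac12\le(1-\lambda)\Big(f_t-\frac12\Big).$$
By (4), $f_0-\frac12\le8r$. The choice of $t_0$ ensures $(1-\lambda)^{t_0+1}\le\frac1{32r}$, so the second inequality gives $f_{t_0+1}\le\frac34\le1-\frac{\lambda\delta}{36}$. The first then gives $f_T\le e^{-\lambda\delta(T-t_0)/36}$ for all $T>t_0$. Summing over the rows and using (3), for $T$ as in the theorem we get
$$L(W_T)\le hn^3e^{-\lambda\delta(T-t_0)/36}\le hn^3\Big(\frac{\epsilon}{nh}\Big)^3\le\epsilon^2.\qquad\square$$

## 4 Conclusions

With step size $1/A$, gradient descent learns a one-round ReLU GNN on any graph of density $\delta$ in $O(\delta^{-1}\log(nh/\epsilon))$ iterations. The bound improves as the graph gets denser, which is consistent with the experiments of Awasthi et al. [2021].

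The proof uses the fact that $\mathbb E[F(w)^2]$ is a multiple of $\|w\|^2$, and the convexity of the output in the weights. The first can fail for anisotropic inputs, and the second for networks with several rounds. It would be interesting to find substitutes in either setting.

## References

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *arXiv:2109.13566*, 2021.

P. Awasthi, A. Das, and S. Gollapudi. A convergence analysis of gradient descent on graph neural networks. In *NeurIPS*, 2021.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. In *ICML*, 2017.

Y. Cho and L. K. Saul. Kernel methods for deep learning. In *NeurIPS*, 2009.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *NeurIPS*, 2016.

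S. S. Du, J. D. Lee, and Y. Tian. When is a convolutional filter easy to learn? In *ICLR*, 2018a.

S. S. Du, J. D. Lee, Y. Tian, B. Póczos, and A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. In *ICML*, 2018b.

D. Patel, A. Savostianov, and M. T. Schaub. Convergence of gradient based training for linear graph neural networks. *arXiv:2501.14440*, 2025.

B. T. Polyak. Gradient methods for minimizing functionals. *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 3(4):643–653, 1963.

G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. In *COLT*, 2020.

A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 15(4):915–936, 2003.

S. Zhang, M. Wang, S. Liu, P.-Y. Chen, and J. Xiong. Fast learning of graph neural networks with guaranteed generalizability: One-hidden-layer case. In *ICML*, 2020.

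## A Related Work

**Networks with shared weights.** Du et al. [2018a] prove linear convergence for a convolutional filter under conditions on the correlations between patches, from a start with $\|w-w^*\|<\|w^*\|$. Du et al. [2018b] train both layers of a network with disjoint Gaussian patches, using weight normalization. For GNNs, Zhang et al. [2020] analyze one hidden layer with a tensor initialization, and Patel et al. [2025] study linear activations.

**Differences of convex functions.** For $\lambda=1$, our update reads $w^+=\nabla H(w)$, which is exactly the concave-convex procedure applied to (4). Abbaszadehpeivasti et al. [2021] prove linear convergence of that procedure under a PL assumption. We do not rely on their result.

## B Proofs for Section 3

*Proof of Lemma 1.* We use the standard volume bound for spherical caps (see Ball [1997]). The direction of $w$ has the same law as that of a uniform point $z$ in the unit ball. If $z\notin\mathcal C$, then
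$$\|z+\tfrac12w^*\|^2\le\|z\|^2-\tfrac12\|z\|+\tfrac14\le\tfrac34.$$
Comparing volumes gives $\Pr[w\notin\mathcal C]\le(\sqrt3/2)^r$. Since $\mathbb E\,e^{\|w\|^2/4}=2^{r/2}$, Markov's inequality gives $\Pr[\|w\|^2>16r]\le(\sqrt2e^{-4})^r$. The two bounds sum to at most $(\sqrt3/2+\sqrt2e^{-4})^r\le0.9^r\le e^{-r/10}$. $\square$

*Proof of Lemma 2.* By (5) and (2),
$$w^+=au+bw^*,\qquad a=(1-\lambda)\ell+\lambda(k-\rho k')\ge0,\qquad b=\lambda k'>0.$$
Since $u\ne-w^*$, we have $w^+\ne0$. A nonzero vector $z$ lies in $\mathcal C$ exactly when $z^\top w^*\ge-\|z^\perp\|/\sqrt3$, where $z^\perp$ is its component orthogonal to $w^*$. This inequality holds for $au$. Adding $bw^*$ increases its left side and leaves its right side unchanged. $\square$

*Proof of Lemma 3.* For every input, $F(w)$ is convex in $w$ and $F(w^*)\ge0$. Hence $H(w)=\frac1A\mathbb E[F(w)F(w^*)]$ is convex on $\mathbb R^r$, and $H(w+z)\ge H(w)+\nabla H(w)^\top z$ for all $z$. By (4),
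$$f(w+z)\le f(w)+\nabla f(w)^\top z+\tfrac12\|z\|^2.$$
Take $z=-\lambda\nabla f(w)$ and use $\lambda-\lambda^2/2\ge\lambda/2$. $\square$

*Proof of Lemma 4.* We have
$$1-k^2\ \le\ 2(1-k)\ \le\ 2\kappa(1-\rho)\ \le\ 4\kappa(1-\rho^2)\ \le\ \frac{36}{\delta}(k')^2(1-\rho^2).$$
The second step uses $k(1)=1$ and the bound $k'\le\kappa$ on $[\rho,1]$. The third uses $1+\rho\ge\frac12$. The last uses $(k')^2\ge\kappa^2/9\ge\kappa\delta/9$, from (2) and (3). Since $36/\delta\ge1$, the identities (6) give $2f(w)\le\frac{36}\delta\|\nabla f(w)\|^2$. They also give $2f(w)-1\le(\ell-k)^2\le\|\nabla f(w)\|^2$. $\square$

**The term $\log r$ is necessary for fixed $\lambda<1$.** This remark is not used in the proof of Theorem 1. By (5), $\|w^+\|\ge u^\top w^+=(1-\lambda)\ell+\lambda k\ge(1-\lambda)\ell$. So the norm $\ell_T$ of a row at time $T$ is at least $(1-\lambda)^T\ell_0$. By (4) and $k\le1$, we have $2f(w)\ge(\ell-1)^2$. Since $A\ge\sum_iD_i\ge1$, the bound $L(W_T)\le1$ forces $\ell_T\le3$, and hence
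$$T\ \ge\ \frac{\log(\ell_0/3)}{\log\frac1{1-\lambda}}.$$
Under Gaussian initialization, $\ell_0^2/r\to1$ in probability as $r\to\infty$. Thus $\Omega(\log r)$ iterations are needed with probability tending to one.
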